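# Regional Adaptive MCMC on Unbounded Spaces: Ergodicity Under a Mixing Condition and a Transient Example

Claude

*Autonomous unpublished manuscript*

**Abstract**

Craiu, Rosenthal and Yang (2009) proved that their regional adaptive Metropolis samplers RAPT, Dual RAPT and Mixed RAPT are ergodic for continuous targets with compact support, and expected that compactness could be removed. We show that it cannot simply be dropped: RAPT with two Gaussian proposals can escape to infinity for a smooth positive density in the plane with Gaussian tails. We then replace compactness by a condition on one non-adaptive Metropolis kernel. If that kernel mixes at rate $n^{-A}$, where $A$ is a large constant depending only on the number of regions, then RAPT is ergodic and obeys the strong law of large numbers for bounded functions. Here the proposals must have positive densities and bounded second moments. The same conclusions hold for Dual and Mixed RAPT, with no upper bound on the adapted covariances, under the rate $n^{-A\log n}$, where $A$ may also depend on the dimension. The regions are arbitrary measurable sets, any number of chains may share the adaptation, and no continuity or drift condition is needed. With Gaussian proposals, all three samplers are therefore valid for every finite mixture of log-concave densities.

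*Keywords:* Adaptive Markov chain Monte Carlo, regional adaptation, parallel chains, weak Poincaré inequality, transience.

## 1 Introduction

Adaptive Markov chain Monte Carlo (MCMC) algorithms tune their proposals using the output of the simulation. The basic example is the Adaptive Metropolis sampler of Haario et al. (2001), which learns a proposal covariance. For a multimodal target one covariance is often not enough. Craiu, Rosenthal and Yang (2009), henceforth CRY, therefore divided the state space into regions and learned a mixture of proposals in each. Their Theorems 4.1–4.3 establish ergodicity of three such algorithms when the target is continuous with compact support. They expressed the belief that compactness is unnecessary. The assumption excludes even the Gaussian mixtures in their simulations.

Most results for unbounded spaces use a drift function common to the available kernels, as in Andrieu and Moulines (2006), Atchadé and Fort (2010), Bai et al. (2011) and Fort et al. (2011). The closest to ours is that of Saksman and Vihola (2010). They proved a strong law for the unconstrained Adaptive Metropolis sampler when the target has super-exponential tails and regular contours. Another approach restricts adaptation outside a compact set (Craiu et al., 2015; Rosenthal and Yang, 2018; Pompe et al., 2020). Chotard (2026) dispenses with compactness but assumes that the states and parameters are bounded in probability. For regional samplers a drift function is hard to find, since the acceptance probability depends on the geometry of the region boundaries and on weights that may approach zero. We know of no earlier ergodicity theorem for the unmodified CRY algorithms on unbounded spaces.

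In this paper we show that compactness can be replaced by a sufficiently fast mixing rate for one fixed kernel, and that for RAPT some such condition is needed. The main tool is a bound on the probability that an adaptive chain with reversible kernels visits a set of small target probability. It involves the adaptation only through the length of the parameter path, and for the CRY rules that length turns out to be logarithmic in time.

Section 2 describes the algorithms. Section 3 states the results and proves the ergodicity theorems. Section 4 gives classes of targets to which they apply and constructs the transient example. We end with some open questions.

## 2 Regional Adaptation (RAPT)

Let $\pi$ be a probability density on $\mathbf R^d$, let $\mathcal S=\{\pi>0\}$, and let $\mathcal S_1,\dots,\mathcal S_m$ be a measurable partition of $\mathbf R^d$. CRY take $m=2$. The proposal density is

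$$q_\gamma(x,y)=(1-\beta)\sum_{i=1}^m 1_{\mathcal S_i}(x)\sum_{j=1}^m\lambda_j^{(i)}q_j(x,y)+\beta q_{whole}(x,y),$$

where $\gamma$ collects the adapted parameters. The corresponding Metropolis–Hastings kernel $P_\gamma$ moves from $x$ to $y\ne x$ with density $J_\gamma(x,y)/\pi(x)$, where

$$J_\gamma(x,y)=\min\{\pi(x)q_\gamma(x,y),\ \pi(y)q_\gamma(y,x)\}.\tag{1}$$

We run $K\ge1$ chains from fixed points of $\mathcal S$, with the inter-chain adaptation of CRY. Given the joint past $\mathcal F_t$, the chains move independently according to $P_{\Gamma_t}$, where $\Gamma_t$ is the current parameter. We write $X_t$ for any one of them.

Let $N_j^{(i)}(t)$ count the proposals drawn from $q_j$ before time $t$ by chains located in $\mathcal S_i$. Let $D_j^{(i)}(t)$ be the sum of the resulting squared displacements, a rejection contributing zero. The weights are

$$\lambda_j^{(i)}(t)=\frac{d_j^{(i)}(t)}{\sum_h d_h^{(i)}(t)},\qquad d_j^{(i)}(t)=\frac{D_j^{(i)}(t)}{N_j^{(i)}(t)},$$

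with $d_j^{(i)}=0$ if $N_j^{(i)}=0$. They equal $1/m$ during an initialization period $0\le t\le t_0$, and whenever all the $d_h^{(i)}$ of the region vanish. This rule can leave a weight at zero forever, and our results allow for that.

There are three versions.

* In *RAPT*, $\beta=0$ and the $q_j$ are fixed.
* In *Dual RAPT*, $\beta=0$ and $q_j(x,\cdot)$ is the $N(x,C_j(t))$ density. Here $C_j(t)=s_d(\mathrm{Cov}+\epsilon I)$, with constants $s_d,\epsilon>0$, and Cov is the sample covariance of all states observed in $\mathcal S_j$ up to time $t$. A fixed positive definite matrix is used while $t\le t_0$ or fewer than two such states are available.
* *Mixed RAPT* adds a fixed $\beta\in(0,1)$ and a Gaussian $q_{whole}$, whose covariance is computed in the same way from all the states.

We call the last two the *covariance-adapting* versions. We impose no upper bound on their covariances. All these covariances are at least $\epsilon_0I$ for some constant $\epsilon_0>0$.

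## 3 Theoretical Results

Define a reference proposal by $q_*=\min_jq_j$ for RAPT, and by $q_*(x,\cdot)=N(x,\epsilon_0I)$ for the covariance-adapting versions. Let $J_*$ and $P_*$ be obtained from $q_*$ as in (1), and put

$$\mathcal E_*(f)=\tfrac12\iint(f(x)-f(y))^2J_*(x,y)\,dx\,dy,\qquad \rho(t)=\sup_{|f|\le1}\{\mathrm{Var}_\pi f-t\,\mathcal E_*(f)\}.$$

Decay of $\rho$ is a weak Poincaré inequality (Röckner and Wang, 2001; Andrieu et al., 2022). Since $1-x^{2n}\le2n(1-x)$ on $[-1,1]$, the spectral theorem gives

$$\rho(2n)\le\sup_{|f|\le1}\mathrm{Var}_\pi(P_*^nf)\le4\int\|P_*^n(x,\cdot)-\pi\|_{TV}^2\,\pi(dx).$$

Thus a convergence rate for the non-adaptive kernel $P_*$ gives a rate for $\rho$.

An algorithm is *ergodic to $\pi$* if $\|\mathcal L(X_n)-\pi\|_{TV}\to0$ for each chain and all starting points in $\mathcal S$. The *strong law* holds for $f$ if $n^{-1}\sum_{t=1}^nf(X_t)\to\pi(f)$ almost surely for each chain.

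We begin with RAPT, whose proposals need not be symmetric. We assume:

**(B)** Each $q_j$ is positive on $\mathcal S\times\mathcal S$, and $\sup_{x\in\mathcal S}\int_{\mathcal S}|y-x|^2q_j(x,y)\,dy<\infty$.

**Theorem 3.1.** *There is a constant $A$, depending only on $m$, such that if (B) holds and $\rho(t)=O(t^{-A})$, then RAPT is ergodic to $\pi$ and the strong law holds for every bounded measurable $f$.*

When the covariances are adapted too, we need a slightly faster rate.

**Theorem 3.2.** *There is a constant $A$, depending only on $m$ and $d$, such that if $\rho(t)=O(t^{-A\log t})$, then Dual RAPT and Mixed RAPT are ergodic to $\pi$. The strong law holds for every measurable $f$ with $|f(x)|\le C(1+|x|^2)$. In particular, all adapted covariances converge almost surely.*

Under the hypotheses of CRY, $J_*(x,y)\ge c\,\pi(x)\pi(y)$, so $\rho(t)=0$ for large $t$. Their three theorems are therefore special cases. Any stretched exponential rate also suffices.

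With one region, Dual RAPT is the Adaptive Metropolis sampler. For the targets of Saksman and Vihola (2010), $P_*$ is geometrically ergodic (Jarner and Hansen, 2000). It then has a spectral gap (Roberts and Rosenthal, 1997), so again $\rho(t)=0$ for large $t$. Their strong law does, however, allow functions of faster growth than ours.

Finally, the word "large" cannot be omitted from the description of $A$ in Theorem 3.1.

**Theorem 3.3.** *Let $d=m=2$, $K=1$, $t_0\ge1$ and $\mathcal S_1=\{x_1+x_2\le0\}$. There are two Gaussian random walk proposals and a smooth positive density $\pi(x)\le Ce^{-c|x|^2}$ such that RAPT, started anywhere in $\mathcal S_2$, satisfies $\mathbf P(|X_t|\to\infty)>0$. In this example (B) holds and $\rho(t)=O(t^{-a})$ for some $a>0$.*

Theorem 3.3 is proved in Section 4.2.

### 3.1 An Occupation Bound

The argument of this subsection tests an occupation measure against a small power of its own density, as in Moser's method for elliptic equations. Because the kernel changes, we do this at every resolution of the parameter space and combine the resolutions by chaining.

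Let $\Theta$ be a Borel subset of a Euclidean space, with a Borel metric dist that may take the value $\infty$. Assume that for some $G\ge2$:

**(G)** For $0<r\le1$ and integers $k\ge1$, an $r$-separated subset of a closed ball of radius $kr$ has at most $G^k$ points.

Put

$$s=\frac1{10\log_2G},\qquad \kappa=\frac s{1+s},\qquad\delta=\frac s{500},\qquad\delta_j=4^{-j}\delta .$$

Suppose that every $\delta$-separated subset of $\Theta$ has at most $N$ points. Fix maximal $\delta_j$-separated sets $Z_j$, $j\ge0$, which are finite by (G). Also by (G), there is $\alpha\ge1$, depending only on $G$, such that

$$\sum_{z'\in Z_0}e^{-(\alpha-1)\operatorname{dist}(z,z')/2}\le2,\qquad z\in Z_0.\tag2$$

A *label* is a sequence $\zeta=(\gamma,z_0,z_1,\dots)$ with $z_j\in Z_j$ and $\operatorname{dist}(\gamma,z_j)\le2\delta_j$. Its *cell* $\zeta|j$ of level $j$ is the set of labels with the same $z_0,\dots,z_j$. We identify cells of level $0$ with points of $Z_0$. Since $\operatorname{dist}(z_j,z_{j+1})\le10\delta_{j+1}$, each cell splits into at most $G^{10}$ cells of the next level.

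For a finite measure $\mu$ on labels, with total mass $|\mu|$, define

$$\bar\mu(z)=\sum_{z'\in Z_0}e^{-\alpha\operatorname{dist}(z,z')}\mu(z'),\qquad F_\mu(\zeta)=\delta\,\bar\mu(z_0)^s+\sum_{j\ge0}6^{-j}\mu(\zeta|j)^s .$$

**Lemma 3.1.** *The functions $F_\mu$ have the following properties.*

*(a) $\mu(z_0)^s\le F_\mu(\zeta)\le2|\mu|^s$.*

*(b) $F_\mu(\zeta')\le e^{\phi(\zeta,\zeta')}F_\mu(\zeta)$, where $\phi(\zeta,\zeta')=\alpha\operatorname{dist}(z_0,z_0')+(2/\delta)\sum_{j\ge0}6^{-j}1\{z_j\ne z_j'\}$.*

*(c) If $c:\Theta\to[0,\infty)$ satisfies $c(\gamma)\le e^{\operatorname{dist}(\gamma,\gamma')}c(\gamma')$ whenever the distance is finite, then for all finite measures $\mu,\nu$,*

$$\int c(\gamma)\,(F_\mu-F_\nu)(\zeta)\,(\mu-\nu)(d\zeta)\ge0 .$$

*Proof.* Part (a) is immediate. For (b), if $z_0\neq z_0'$, use $\delta\bar\mu(z_0)^s\le F_\mu(\zeta)\le2\bar\mu(z_0)^s$ and $\bar\mu(z_0')\le e^{\alpha\operatorname{dist}(z_0,z_0')}\bar\mu(z_0)$. If the first difference is at a level $j\ge1$, then $F_\mu(\zeta')-F_\mu(\zeta)\le2\cdot6^{-j}\mu(z_0)^s$, and (a) applies.

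For (c) we use, for $a,b\ge0$ not both zero,

$$s(a+b)^{s-1}|a-b|\le|a^s-b^s|\le2(a+b)^{s-1}|a-b|.\tag3$$

For a cell $v$ of level $j$, put $c_v=c(z_j)$, $\sigma_v=\mu(v)+\nu(v)$ and $\Delta_v=\mu(v)-\nu(v)$. Cells with $c_v\sigma_v=0$ contribute nothing and are omitted. Set

$$\xi_v=(c_v\sigma_v^{s-1})^{1/2}|\Delta_v|,\qquad E_j=\sum_{v\text{ of level }j}\xi_v^2,\qquad E=\sum_j6^{-j}E_j .$$

The function $c$ is bounded, so $E<\infty$. Define $r_v$ by

$$I_v:=\int_vc\,d(\mu-\nu)=c_v\Delta_v+(c_v\sigma_v^{1-s})^{1/2}r_v .$$

If $w\subset v$ has level $l>j$, then $c_w\le2c_v$, and $c_w$ differs from the value on its parent cell by at most $20\delta_lc_w$. Telescoping over the levels gives

$$|I_v-c_v\Delta_v|\le\sum_{l>j}20\delta_l\sum_{w\subset v\text{ of level }l}\xi_w(c_w\sigma_w^{1-s})^{1/2}.$$

Since $G^{10s}=2$, Hölder's inequality gives $\sum_wc_w\sigma_w^{1-s}\le2^{l+1}c_v\sigma_v^{1-s}$ for these cells $w$. The Cauchy–Schwarz and Minkowski inequalities, with $E_l\le6^lE$, now yield

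$$\Big(\sum_{v\text{ of level }j}r_v^2\Big)^{1/2}\le20\sqrt2\,\delta E^{1/2}\sum_{l\ge1}\Big(\frac{\sqrt{12}}4\Big)^l\le200\,\delta E^{1/2}.\tag4$$

By (3) and (4), the series in the definition of $F$ contributes to the integral in (c) the amount

$$\sum_j6^{-j}\sum_{v\text{ of level }j}I_v(\mu(v)^s-\nu(v)^s)\ge\sum_j6^{-j}\big(sE_j-400\delta E^{1/2}E_j^{1/2}\big)\ge(s-440\delta)E .$$

The remaining contribution is $\delta\sum_zI_z(\bar\mu(z)^s-\bar\nu(z)^s)$. With $\bar\sigma_z=\bar\mu(z)+\bar\nu(z)$, its absolute value is by (3) at most

$$2\delta\sum_{z,z'}(\xi_z+|r_z|)\,\xi_{z'}\,e^{-\alpha\operatorname{dist}(z,z')}\Big(\frac{c_z}{c_{z'}}\Big)^{1/2}\Big(\frac{\sigma_z\sigma_{z'}}{\bar\sigma_z^2}\Big)^{(1-s)/2}.$$

We have $\sigma_z\le\bar\sigma_z$ and $\sigma_{z'}\le e^{\alpha\operatorname{dist}(z,z')}\bar\sigma_z$. So the product of the last three factors is at most $e^{-(\alpha-1)\operatorname{dist}(z,z')/2}$. By (2), this symmetric matrix has norm at most $2$. The contribution is thus at most $4\delta(1+200\delta)E\le5\delta E$ in absolute value. Since $s=500\delta$, (c) follows. □

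Now fix $n\ge1$ and consider Markov kernels $P_\gamma$, $\gamma\in\Theta$, on $\mathcal S$ that satisfy two conditions.

**(H1)** There are jointly measurable symmetric functions $\tilde J_\gamma\ge0$ on $\mathcal S\times\mathcal S$ with $\int\tilde J_\gamma(x,y)\,dy\le2\pi(x)$, and with $\tilde J_\gamma\le e^{\operatorname{dist}(\gamma,\gamma')}\tilde J_{\gamma'}$ whenever the distance is finite.

**(H2)** There is a nonnegative kernel $H$, of norm at most $1/(8nN)$ on $L^{1/\kappa}(\pi)$, such that for all $\gamma$ and all bounded $F\ge0$,

$$P_\gamma F(x)\le F(x)+\frac1{\pi(x)}\int(F(y)-F(x))\tilde J_\gamma(x,y)\,dy+HF(x).$$

**Lemma 3.2.** *Assume (G), (H1) and (H2). Let $(X_t,\Gamma_t)$ be adapted to a filtration $(\mathcal F_t)$, and let $X_{t+1}$ have conditional law $P_{\Gamma_t}(X_t,\cdot)$ given $\mathcal F_t$. Suppose that $\sum_t\operatorname{dist}(\Gamma_t,\Gamma_{t+1})\le V$ for a constant $V$. Suppose also that each $X_t$ has a bounded density with respect to $\pi$, that of $X_0$ being at most $b$. Then, with $\Lambda=3\alpha+6/\delta^2$, every measurable set $B$ satisfies*

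$$\sum_{t=0}^n\mathbf P(X_t\in B)\le32\,b\,nNe^{\Lambda V}\pi(B)^\kappa .$$

*Proof.* We attach a label $\zeta_t$ to $\Gamma_t$. Initially $z_j$ is a nearest point of $Z_j$. It is kept while it lies within $2\delta_j$ of $\Gamma_t$, and is otherwise reset to a nearest point. Between resets of $z_j$ the parameter travels more than $\delta_j$, so there are at most $V/\delta_j$ resets. A reset of $z_0$ moves it by at most three times the distance travelled since it was last set. Hence

$$W_t:=\exp\Big(-\sum_{r<t}\phi(\zeta_r,\zeta_{r+1})\Big)\in[e^{-\Lambda V},1].$$

Let $g_t=1-t/(2n)$, and disintegrate the weighted occupation measure as

$$\Pi(dx,d\zeta)=\frac1{2n}\sum_{t<2n}g_t\,\mathbf E[W_t;X_t\in dx,\zeta_t\in d\zeta]=\pi(dx)\mu_x(d\zeta).$$

The function $u(x)=|\mu_x|$ is bounded and $\pi(u)\le1$. Put $F(x,\zeta)=F_{\mu_x}(\zeta)$ and $a_t=\mathbf E[W_tF(X_t,\zeta_t)]$.

By Lemma 3.1(b), $a_{t+1}\le\mathbf E[W_tF(X_{t+1},\zeta_t)]$. Apply (H2) and Lemma 3.1(a), multiply by $g_t$, and sum over $t<2n$. This gives

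$$\frac1{2n}\sum_{t=1}^{2n}a_t-a_0\le2n\iiint\tilde J_\gamma(x,y)\big(F_{\mu_y}-F_{\mu_x}\big)(\zeta)\,\mu_x(d\zeta)\,dx\,dy+4n\,\pi\big(u\,H(u^s)\big).$$

The triple integral converges absolutely. By symmetry of $\tilde J_\gamma$ it equals

$$-\frac12\iiint\tilde J_\gamma(x,y)\big(F_{\mu_x}-F_{\mu_y}\big)(\zeta)\,(\mu_x-\mu_y)(d\zeta)\,dx\,dy,$$

which is nonpositive by Lemma 3.1(c). By Hölder's inequality the last term is at most $\pi(u^{1+s})/(2N)$. Also $a_0\le2b\,\pi(u^s)\le2b$. Therefore

$$\frac{\pi(u^{1+s})}N\le\int\sum_{z\in Z_0}\mu_x(z)^{1+s}\,\pi(dx)\le\int F\,d\Pi\le4b+\frac{\pi(u^{1+s})}{2N}.$$

Thus $\pi(u^{1+s})\le8bN$, and $\pi(u1_B)\le8bN\pi(B)^\kappa$ by Hölder's inequality. The result follows because $g_tW_t\ge e^{-\Lambda V}/2$ for $t\le n$. □

### 3.2 Theorem Proofs

We regard $\gamma$ as a block diagonal matrix whose blocks are the weights and the adapted covariances, and write $\|\gamma\|$ for its operator norm. We use Thompson's metric

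$$\operatorname{dist}(\gamma,\gamma')=\inf\{r\ge0:e^{-r}\gamma\le\gamma'\le e^r\gamma\}.$$

It is infinite when the zero weights differ. The parameters lie in a vector space of dimension at most $p_0$, where $p_0=m^2$ for RAPT and $p_0=m^2+(m+1)d^2$ otherwise.

Put $\eta=1/(30d)$. Let $\mathcal Y_n$ be the set of parameters whose nonzero weights are at least $n^{-4}$ and whose covariances, if any, lie between $\epsilon_0I$ and $n^{3\eta}I$. The use of parameter sets that grow slowly with time follows Saksman and Vihola (2010).

**Lemma 3.3.** *Let $n$ be large and put $p=8p_0$.*

*(a) For every $\ell\ge1$, the metric $\ell\operatorname{dist}$ satisfies (G) on $\mathcal Y_n$ with $G=23^{p_0}$. Subsets of $\mathcal Y_n$ that are $n^{-2}$-separated for dist have at most $n^p$ points.*

*(b) There is a constant $C_1$ such that $|P_\gamma f-P_{\gamma'}f|\le C_1(1+\|\gamma\|+\|\gamma'\|)\operatorname{dist}(\gamma,\gamma')$ for $|f|\le1$ and all parameters whose covariances are at least $\epsilon_0I$.*

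*(c) The kernels $P_\gamma$, $\gamma\in\mathcal Y_n$, satisfy (H1) and (H2) with $N=n^p$ and the metric $\ell_n\operatorname{dist}$. Here $\ell_n=1$ for RAPT, and otherwise $\ell_n=3M\log n$ with $M=(p+d+3)/\kappa$.*

*Proof.* (a) It suffices to treat $\ell=1$. After deleting the zero weights and applying a congruence, the centre of the ball is $I$. On the ball of radius $kr$ we then have $\|\gamma-I\|\le re^k$ and $\operatorname{dist}(\gamma,\gamma')\le e^k\|\gamma-\gamma'\|$. Comparing volumes bounds the number of points by $(1+2e^{2k})^{p_0}\le G^k$. Similarly, $\operatorname{dist}(\gamma,\gamma')\le n^4\|\gamma-\gamma'\|$ for points of $\mathcal Y_n$ with the same zero weights. The second count is therefore at most $2^{m^2}(3n^7)^{p_0}\le n^p$.

(b) Let $r=\operatorname{dist}(\gamma,\gamma')<\infty$. For RAPT we have $J_\gamma\le e^rJ_{\gamma'}$. This proves (b), and also (c) with $\tilde J=J$ and $H=0$.

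For the other versions, let $\varphi_C$ be the $N(0,C)$ density and put $\varphi_0=\varphi_{\epsilon_0I}(0)$. Join corresponding covariances by $C_\theta=C^{1/2}e^{\theta B}C^{1/2}$, $0\le\theta\le1$, where $B$ is symmetric and $\|B\|\le r$. The function $\psi_\theta=z^TC_\theta^{-1}z$ is convex in $\theta$, and $\log\det C_\theta$ is linear. Hence

$$\Big|\frac{\partial}{\partial\theta}\log\varphi_{C_\theta}(z)\Big|\le\frac r2(d+\psi_\theta),\qquad\psi_\theta\le\frac{|z|^2}{\epsilon_0},\qquad\varphi_{C_\theta}(z)\le\varphi_0e^{-\psi_\theta/2}.\tag5$$

It follows that $|\log J_\gamma-\log J_{\gamma'}|(x,y)\le r(1+d+|y-x|^2/\epsilon_0)$. Now use $|a-b|\le(a+b)|\log a-\log b|$ and $J_\gamma(x,y)\le\pi(x)q_\gamma(x,y)$, and integrate over $y$.

(c) Only the covariance-adapting versions remain. Put $\omega=n^{-M}$. Let $\Omega$ be the set of pairs with $|x-y|\le n$ and $\omega\le\pi(y)/\pi(x)\le1/\omega$. Define

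$$\tilde J_\gamma(x,y)=1_\Omega(x,y)\min\{\pi(x)(q_\gamma(x,y)+\omega^2),\ \pi(y)(q_\gamma(y,x)+\omega^2)\}.$$

By (5), the derivative of $\log(\varphi_{C_\theta}(z)+\omega^2)$ is at most

$$\frac r2\sup_{\psi\ge0}\,(d+\psi)\min\{1,\varphi_0\omega^{-2}e^{-\psi/2}\}=r\,(2M\log n+O(1))$$

in absolute value. The weights change by a factor of at most $e^r$, so $\tilde J_\gamma\le e^{\ell_nr}\tilde J_{\gamma'}$. On $\Omega$ we have $0\le\tilde J_\gamma-J_\gamma\le\omega\pi(x)$. This gives (H1).

On $\mathcal Y_n$ we have $q_\gamma(x,y)\le\bar q(y-x)$, where $\bar q(z)=\varphi_0\exp(-|z|^2/(2n^{3\eta}))$ and $\int\bar q\le n$. So the inequality in (H2) holds with

$$HF(x)=\omega(2n)^dF(x)+\int1_{\Omega^c}(x,y)\,\bar q(y-x)\min\Big\{1,\frac{\pi(y)}{\pi(x)}\Big\}F(y)\,dy .$$

Off $\Omega$, since $\kappa\le1/2$,

$$\min\{\pi(x),\pi(y)\}\le\pi(x)^{1-\kappa}\pi(y)^\kappa\big(\omega^\kappa+1\{|x-y|>n\}\big).$$

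Young's convolution inequality therefore bounds the norm of $H$ on $L^{1/\kappa}(\pi)$ by $\omega(2n)^d+n\omega^\kappa+\int_{|z|>n}\bar q$. This is at most $1/(8n^{p+1})$ for large $n$. □

We next record two consequences of the weak Poincaré inequality. The first is a variant of the standard argument in Andrieu et al. (2022).

**Lemma 3.4.** *(a) There is a constant $C$, depending only on $\pi$ and $q_*$, such that if $J_\gamma\ge aJ_*$ with $0<a\le1$, then*

$$\mathrm{Var}_\pi(P_\gamma^Lf)\le C\rho(t)+e^{-aL/(Ct)},\qquad|f|\le1,\quad t\ge1,\quad L\in\mathbf N .$$

*(b) Under the hypothesis of Theorem 3.2, $\pi(|x|>R)=O(\exp(-\tfrac A2\log^2R))$.*

*Proof.* (a) Put $\mathcal E^+(h)=\frac12\iint(h(x)+h(y))^2J_*\,dx\,dy$. We first show that

$$\pi(h^2)\le C(t\mathcal E^+(h)+\rho(t)),\qquad|h|\le4.\tag6$$

Since $\mathcal E_*(|h|)\le\mathcal E^+(h)$, we have $\mathrm{Var}_\pi|h|\le t\mathcal E^+(h)+16\rho(t)$. Let $k(x,y)=J_*(x,y)/(\pi(x)\pi(y))$, which is positive on $\mathcal S\times\mathcal S$, and set

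$$w(x)=\iint\min\{1,k(x,y),k(y,z),k(x,z)\}\,\pi(dy)\pi(dz)\in(0,1].$$

The identity $2h(x)=[h(x)+h(y)]+[h(x)+h(z)]-[h(y)+h(z)]$ gives $\pi(wh^2)\le5\mathcal E^+(h)$. Moreover $\pi(w)\pi(|h|)^2\le2\pi(wh^2)+2\mathrm{Var}_\pi|h|$. These bounds prove (6).

Now put $f_l=P_\gamma^l(f-\pi(f))$, $x_l=\pi(f_l^2)$, $g=f_l+f_{l+1}$ and $h=f_l-f_{l+1}$. By the spectral theorem,

$$a\mathcal E_*(g)\le\langle g,(I-P_\gamma)g\rangle_\pi\le2(x_l-x_{l+1}),$$

$$a\mathcal E^+(h)\le\langle h,(I+P_\gamma)h\rangle_\pi\le2(x_l-x_{l+1}).$$

Since $f_l=(g+h)/2$, the definition of $\rho$ and (6) give $x_l\le(Ct/a)(x_l-x_{l+1})+C\rho(t)$, with $C\ge1$. Iterating from $x_0\le1$ proves (a).

(b) Write $\tau(r)=\pi(|x|>r)$ and choose $r_0$ with $\tau(r_0)\le1/2$. For $r\ge r_0$ and an integer $w\ge1$, let $f(x)=\min\{1,(|x|-r)^+/w\}$. Then $\mathrm{Var}_\pi f\ge\tau(r+w)/2$ and $\mathcal E_*(f)\le d\epsilon_0\tau(r)/w^2$. With $t=w^2/(4d\epsilon_0)$ we get $\tau(r+w)\le\tau(r)/2+2\rho(t)$. Iterating $w$ times gives $\tau(r_0+w^2)\le2^{-w}+4\rho(t)$, which proves (b). □

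We can now choose $A$. For RAPT put $h_n=\log n$, $M=1$ and $V_0=7m^2$. For the other versions put $h_n=\log^2n$ and $V_0=7m^2+(m+1)(d+2)$. Let $M_0=(p+3+3M\Lambda V_0)/\kappa$. Take $A$ so large that the hypothesis of the relevant theorem implies, for large $n$,

$$n^{p+3}\rho(n^{1/10})\le e^{-M_0h_n},\tag7$$

and also $\pi(|x|>n^\eta)\le e^{-M_0h_n}$ in the covariance-adapting case. This choice depends only on $m$ for RAPT, and only on $m$ and $d$ otherwise.

**Lemma 3.5.** *Assume the hypotheses of Theorem 3.1 or 3.2. Let $B_n$ be deterministic sets with $\pi(B_n)\le e^{-M_0h_n}$ for large $n$. Almost surely there is a finite $T$ such that, for all large $n$ and every chain,*

$$X_t\notin B_n\ \text{ and }\ \Gamma_t\in\mathcal Y_n\quad(T\le t\le n),\qquad\sum_{T\le t<n}\operatorname{dist}(\Gamma_t,\Gamma_{t+1})\le V_0\log n .$$

*In the covariance-adapting case we also have $\max_{t\le n}|X_t|\le n^\eta$ for large $n$.*

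*Proof.* In the covariance-adapting case, enlarge $B_n$ by $\{|x|>n^\eta\}$. This at most doubles the bound on its probability. For an integer $T$, let $\tau=\tau_{T,n}$ be the first $t\ge T$ at which $\Gamma_t\notin\mathcal Y_n$ or the path length since $T$ exceeds $V_0\log n$.

Fix a chain. On the event that it has moved by time $T$, the law of $X_T$ has a density $g_T$ with respect to $\pi$. Let $O_{T,b}$ be the part of this event on which $g_T(X_T)\le b$. Condition on $O_{T,b}\cap\{\tau>T\}$. Consider the process that starts at time $T$, follows the chain until $\tau$, and afterwards uses the frozen parameter $\Gamma_{\tau-1}$.

Its marginal densities are bounded, by induction on time. Indeed, $J_\gamma(x,y)\le\pi(y)q_\gamma(y,x)$, and on $\mathcal Y_n$ the proposals are dominated by a single kernel of bounded mass. Lemmas 3.2 and 3.3 thus give, for large $n$,

$$\mathbf P\big(O_{T,b},\ \tau>T,\ X_t\in B_n\text{ for some }T\le t\le n\wedge\tau\big)\le64\,b\,n^{p+1}e^{(3M\Lambda V_0-\kappa M_0)h_n}\le64\,b\,n^{-2}.$$

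Apply the Borel–Cantelli lemma for all integers $T$ and $b$. Almost surely, for every $T$, every chain that has moved by time $T$, and all large $n$,

$$\tau_{T,n}=T\quad\text{or}\quad X_t\notin B_n\ \text{ for }T\le t\le n\wedge\tau_{T,n}.\tag8$$

Fix an outcome and choose $T>t_0$ with three properties. Every chain that ever moves has moved by time $T$. Every $D_j^{(i)}$ that ever becomes positive is positive at $T$. Every covariance that ever becomes empirical is so at $T$.

For an empirical covariance $C$ based on $n_C+1$ states, the matrix $n_CC$ is nondecreasing in time. For $0<C\le C'$ we have $\operatorname{dist}(C,C')\le\log\det C'-\log\det C$. It follows that $\operatorname{dist}(\Gamma_t,\Gamma_{t+1})\le U_{t+1}-U_t$ for $t\ge T$, where

$$U_t=2\sum_{i,j:\,D_j^{(i)}>0}\log\big(N_j^{(i)}D_j^{(i)}\big)+\sum_{C\text{ empirical}}\big(\log n_C+\log\det(n_CC)\big).$$

Let $n$ be large and $T\le t\le n$. Suppose that up to time $t$ all $D_j^{(i)}$ are at most $n^2$ and all covariances are at most $n^{3\eta}I$. Then the nonzero weights on $[T,t]$ are at least $n^{-4}$, and $U_t-U_T\le V_0\log n$. Hence $\tau>t$.

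For RAPT, (B) implies that $\sum_t(t+1)^{-3/2}(D_j^{(i)}(t+1)-D_j^{(i)}(t))$ has finite mean. So $D_j^{(i)}(n)=O(n^{3/2})$ almost surely, and $\tau>n$.

For the other versions we use induction on $t$. For large $n$, all states up to time $T$ lie in the ball of radius $n^\eta$. If this holds up to time $t\le n$, the bounds of the previous paragraph apply and $\tau>t$. If $t<n$, then (8) keeps the chains that have moved inside the ball at time $t+1$, and the other chains stay where they are. So again $\tau>n$.

It remains to see that every chain moves. For $\gamma\in\mathcal Y_n$ we have

$$J_\gamma\ge c\,n^{-1/20}J_*\tag9$$

with a constant $c>0$. Since $\Gamma_t\in\mathcal Y_t$ for large $t$, a chain still at its starting point moves with conditional probability at least $c't^{-1/20}$. These probabilities are not summable, so it moves almost surely. □

*Proof of Theorems 3.1 and 3.2.* As in Roberts and Rosenthal (2007), we compare the process with a frozen chain over short blocks. Put $L=\lceil n^{1/5}\rceil$ and

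$$e_t=\min\{2,\ C_1(1+\|\Gamma_t\|+\|\Gamma_{t+1}\|)\operatorname{dist}(\Gamma_t,\Gamma_{t+1})\}.$$

Let $f_n$ be any deterministic sequence of measurable functions with $|f_n|\le1$. Choose a maximal $n^{-2}$-separated subset of $\mathcal Y_n$. Let $B_n$ be the set of $x$ with $|P_\gamma^Lf_n(x)-\pi(f_n)|>1/n$ for some $\gamma$ in this subset. By Chebyshev's inequality, Lemma 3.4(a) with $t=n^{1/10}$, (9) and (7),

$$\pi(B_n)\le n^{p+2}\big(C\rho(n^{1/10})+e^{-cn^{1/20}}\big)\le e^{-M_0h_n}$$

for large $n$. Lemmas 3.5 and 3.3(b) then show that, almost surely, for some $T$ and all large $n$,

$$\max_{T\le t\le n}|P_{\Gamma_t}^Lf_n(X_t)-\pi(f_n)|\le\frac2n,\qquad\sum_{T\le t<n}e_t=O(n^{1/10}\log n).\tag{10}$$

For a given $t$, put $g_l=P_{\Gamma_t}^{L-l}f_n$. For $0\le l<L$,

$$g_{l+1}(X_{t+l+1})-g_l(X_{t+l})=\xi_{t,l}+(P_{\Gamma_{t+l}}-P_{\Gamma_t})g_{l+1}(X_{t+l}),\tag{11}$$

where $|\xi_{t,l}|\le2$ and $\mathbf E[\xi_{t,l}\mid\mathcal F_{t+l}]=0$. The last term is at most $e_t+\dots+e_{t+l-1}$ in absolute value.

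*Step 1: the strong law.* Sum (11) over $l<L$ and $0\le t\le n-L$. Grouped by the value of $t+l$, the $\xi_{t,l}$ form a martingale with at most $n$ increments, each bounded by $2L$. By Azuma's inequality and the Borel–Cantelli lemma, their sum is $O(n^{4/5})$ almost surely. By (10), the other terms add up to $O(L^2n^{1/10}\log n)$. Hence

$$\frac1n\sum_{t=1}^nf_n(X_t)-\pi(f_n)=O(n^{-1/5})\qquad\text{almost surely.}$$

This gives the strong law for bounded functions. In the setting of Theorem 3.2, let $|f|\le1+|x|^2$ and take $f_n=f1_{\{|x|\le n^\eta\}}/(1+n^{2\eta})$. By Lemma 3.5 the truncation eventually has no effect on the sum. Since $2\eta<1/5$, and $f$ is integrable by Lemma 3.4(b), the strong law holds for $f$.

In particular the covariances converge. For a region of probability zero this is because it is not visited once all chains have moved, so that its parameters are eventually constant.

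*Step 2: the speed of adaptation.* We claim that

$$L\sum_{t=n-L}^{n-1}e_t\to0\quad\text{in probability.}\tag{12}$$

We use two standard martingale facts (Hall and Heyde, 1980, Chapter 2). A nonnegative adapted series converges almost surely on the event that its compensator converges. A counting process with bounded increments is almost surely asymptotic to its compensator on the event that the latter diverges.

In this step $c$ and $C$ are positive finite random constants, and the inequalities hold for large $t$. Write $\Delta$ for the increment from $t$ to $t+1$, and $\mathbf E_t$ for expectation given $\mathcal F_t$. Fix a region with $\pi(\mathcal S_i)>0$, drop the superscript $(i)$, and put $\bar d=\sum_jd_j$.

By (B) or by the boundedness of the covariances,

$$\mathbf E_t\Delta D_j\le C\,\mathbf E_t\Delta N_j\le CK\lambda_j .$$

The series $\sum_t\Delta N_j/(N_j+K)^{1.01}$ is bounded by a deterministic constant, so its compensator is finite. Therefore $\sum_t\Delta D_j/(N_j+K)^{1.01}<\infty$. This gives $D_j\le C(N_j+K)^{1.01}$ and $\bar d\le Ct^{0.01}$.

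For a lower bound on $\bar d$, suppose that all covariances are at most $bI$, with $b$ an integer. The regional part of the proposal is then at least a fixed multiple of $q_*$. The acceptance probability is at least a positive function of $(x,y)$ that does not depend on $\gamma$. So there is a measurable $\chi_b:\mathcal S\to(0,1]$ with

$$\mathbf E_t\min\Big\{1,\sum_j\Delta D_j\Big\}\ge(\chi_b1_{\mathcal S_i})(X_t).$$

For RAPT the same holds with one function $\chi$, because $J_\gamma\ge J_*$. Step 1 and Azuma's inequality give $\sum_jD_j\ge ct$, and hence $\bar d\ge c$.

Consider an index $j$ for which $D_j$ is eventually positive. Then $\lambda_j=D_j/(N_j\bar d)\ge c/(N_jt^{0.01})$. The region is visited with positive frequency and $N_j$ is nondecreasing. So the compensator of $N_j$ at time $t$ is at least $ct^{0.99}/N_j(t)$. It is also at most $CN_j(t)$. Thus $N_j(t)\ge ct^{0.495}$, and

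$$\mathbf E_t\Big[\frac{\Delta N_j}{N_j}+\frac{\Delta D_j}{D_j}\Big]\le\frac C{N_j}\Big(1+\frac1{\bar d}\Big)\le Ct^{-0.495}.$$

Let $Y_t$ be the sum of the bracketed quantities over all $(i,j)$ with $D_j^{(i)}(t)>0$. For large $t$ the logarithms of the nonzero weights change by at most $2Y_t$. Each covariance that still changes is based on at least $ct$ states of norm at most $t^\eta$, so it moves by $O(t^{2\eta-1})$ in one step. Consequently $e_t\le C(Y_t+t^{2\eta-1})$.

Finally, $L\sum_{t=n-L}^{n-1}\mathbf E_tY_t=O(n^{0.4-0.495})$ almost surely. Stop the sum just before this compensator exceeds $\varepsilon^2$ and apply Markov's inequality at level $\varepsilon$. This shows that $L\sum_{t=n-L}^{n-1}Y_t\to0$ in probability, and (12) follows.

*Step 3: ergodicity.* Let $f_n$ be the indicator of a set attaining $\|\mathcal L(X_n)-\pi\|_{TV}$, and put $t=n-L$. Let $\sigma$ be the first $l\le L$ with $L(e_t+\dots+e_{t+l-1})>\varepsilon$, or $L$ if there is none. Summing (11) over $l<\sigma$ and using optional stopping gives

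$$\big|\mathbf Ef_n(X_n)-\mathbf EP_{\Gamma_t}^Lf_n(X_t)\big|\le\varepsilon+2\,\mathbf P(\sigma<L).$$

The probability tends to zero by (12). By (10) and bounded convergence, $\mathbf EP_{\Gamma_t}^Lf_n(X_t)-\pi(f_n)\to0$. Since $\varepsilon$ is arbitrary, the algorithm is ergodic. □

## 4 Examples

### 4.1 Targets Satisfying the Mixing Condition

The next result reduces our hypotheses to tail conditions. Part (b) is a canonical path argument in the style of Diaconis and Stroock (1991).

**Proposition 4.1.** *Let $\pi$ be bounded, and suppose that $q_*(x,y)\ge\psi(|x-y|)$ on $\mathcal S\times\mathcal S$ for a positive nonincreasing $\psi$. There is a constant $C$ such that, for large $R$:*

*(a) $\rho(C/\psi(2R))\le4\pi(|x|>R)$.*

*(b) If $\pi$ is within constant factors of a finite mixture of densities with convex superlevel sets, then $\rho(CR^{d+2})\le4\pi(|x|>R)$.*

*Proof.* (a) For $|x|,|y|\le R$ we have $J_*(x,y)\ge\psi(2R)\pi(x)\pi(y)/\sup\pi$. Insert this in $\mathrm{Var}_\pi f=\frac12\iint(f(x)-f(y))^2\pi(dx)\pi(dy)$.

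(b) For each component $\pi_i$, choose a bounded set $O_i$ of positive volume on which $\pi_i$ is bounded below. Let $\bar f_i$ be the average of $f$ over $O_i$, and put $k=\lceil2R\rceil$. For $|x|\le R$ and $y\in O_i$, put $x_l=x+l(y-x)/k$. Convexity of the superlevel sets gives

$$\pi_i(x)\le C\min\{\pi_i(x),\pi_i(y)\}\le C'J_*(x_l,x_{l+1}),\qquad 0\le l<k.$$

Also $(f(x)-f(y))^2\le k\sum_l(f(x_l)-f(x_{l+1}))^2$, and the map $(x,y)\mapsto(x_l,x_{l+1})$ has Jacobian $k^{-d}$. Hence

$$\int_{|x|\le R}(f-\bar f_i)^2\pi_i\,dx\le Ck^{d+2}\mathcal E_*(f).$$

Since $J_*$ is bounded below on $O_i\times O_1$, we have $(\bar f_i-\bar f_1)^2\le C\mathcal E_*(f)$. Now use $\mathrm{Var}_\pi f\le\pi((f-\bar f_1)^2)$. □

Take Gaussian random walk proposals, any measurable partition and any $K$. Proposition 4.1 has the following consequences.

* For a bounded density with no other regularity, RAPT is ergodic if $\pi(e^{c|x|^2})<\infty$ for a sufficiently large $c$, depending on the proposals and on $m$. Theorem 3.3 shows that a small $c$ is not enough. Dual and Mixed RAPT are ergodic if $\pi(e^{c|x|^4})<\infty$ for every $c$.
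* For the mixtures in part (b), RAPT is ergodic if $\pi$ has a moment of order $A(d+2)$. All three algorithms are ergodic if $\pi(e^{|x|^a})<\infty$ for some $a>0$. This covers every finite mixture of log-concave densities, and in particular the Gaussian mixtures simulated by CRY.

### 4.2 A Transient Example

Łatuszyński et al. (2013) made an adaptive Gibbs sampler escape along a discrete staircase by designing a suitable adaptation rule. We also use a staircase, but here the rule is prescribed and the target must produce the bias.

The target alternates narrow spikes with plateaus. In a spike, the dominant proposal accumulates a very large count $N_j$. On the following plateau its average squared jump therefore responds slowly, and the other proposal takes over. The first proposal is the one that leads back, and the second leads forward.

*Proof of Theorem 3.3.* Let

$$q_1(x,x+z)\propto e^{-z_1^2-2z_2^2},\qquad q_2(x,x+z)\propto e^{-2z_1^2-z_2^2}.$$

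For $k\ge1$ put

$$w_k=\exp(1.01^k),\quad r_k=w_k^{1/101},\quad u_k=r_k^{1/100},\quad T_k=w_k^{1.0201},\quad y_k=T_kr_k^{-2/5}.$$

Note that $w_k/r_k=w_{k-1}$. Let $a(k)=1$ for odd $k$ and $a(k)=2$ for even $k$.

*The target.* Let $\mathcal A_k$ and $\mathcal B_k$ be discs of areas $w_k^{-1/8}$ and $1$. Start with a disc $\mathcal B_0$ centred at the origin. From the centre of $\mathcal B_{k-1}$, move a distance $\ell_k$ in the positive direction of coordinate $a(k)$ to reach the centre of $\mathcal A_k$. Move a further $\ell_k'$ in that direction to reach the centre of $\mathcal B_k$. The lengths are defined by

$$e^{-\ell_k^2}=w_k^{-7/8},\qquad e^{-\ell_k'^2}=w_k^{-7/8}r_k^{1/3}.$$

For each disc of index $k\ge1$, choose a smooth cutoff $\chi$ with values in $[0,1]$ that equals one on the disc. Its support is to lie in a concentric disc whose area is larger by $w_k^{-2}$. We call the added annulus the collar. Define

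$$\pi(x)\propto e^{-|x|^4}+\sum_{k\ge1}\Big(w_k^{-9/8}r_k^{1/3}T_k\,\chi_{\mathcal A_k}(x)+w_k^{-1/4}\chi_{\mathcal B_k}(x)\Big).$$

The two heights of index $k$ are at most $w_k^{-1/10}$, and the discs lie within $O(\sqrt{\log w_k})$ of the origin. So $\pi$ is smooth and positive, and $\pi(x)\le Ce^{-c|x|^2}$. Condition (B) is clear, and Proposition 4.1(a) gives polynomial decay of $\rho$.

*One-step probabilities.* Take $k$ large and drop it from $w,r,u,T,y$. Write $a=a(k)$, $b=3-a$ and $w'=w_{k+1}=w^{1.01}$. All counters and weights below refer to $\mathcal S_2$. Moves within $\mathcal S_2$ are accepted with probability $\min\{1,\pi(x')/\pi(x)\}$, where $x'$ is the proposed point. Given the proposal used, the following transition probabilities hold up to factors $w^{o(1)}$, uniformly over the starting disc.

| Move | Proposal | Probability |
|---|---|---|
| $\mathcal A_k\to\mathcal B_k$ | $q_a$ | $1/T$ |
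| $\mathcal A_k\to\mathcal B_{k-1}$ | $q_a$ | $r^{-1/12}/T$ |
| $\mathcal B_k\to\mathcal A_{k+1}$ | $q_b$ | $1/w'$ |
| $\mathcal B_k\to\mathcal A_k$ | $q_a$ | $r^{1/3}/w$ |

Any other exit from $\mathcal A_k$ or $\mathcal B_k$, which we call *stray*, has probability at most $w^{-3/2}$ per step. To see this, note that the quadratic form in the exponent of either proposal has a standard exponential law. It therefore exceeds $1.6\log w$ with probability $w^{-1.6}$.

Reaching a nonadjacent disc or its collar requires a value above $1.7\log w$. The same is true of reaching an adjacent disc with a proposal other than the one in the table. The three nearby collars have total area $O(w^{-1.9})$. Any remaining proposal with value at most $1.6\log w$ that leaves the disc lands in $\mathcal S_2$, outside all the cutoffs, at a point with $|x'|^2\ge\log w$. It is accepted with probability at most $w^{1/4}e^{-\log^2w}$.

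*The induction.* Say that the process is in *position $k$* if $t>t_0$, $X_t\in\mathcal A_k$, and

$$w/u\le D_a\le uw,\qquad1\le D_b\le3uw/r,\qquad N_a,N_b\le y.$$

We show that from position $k$ the process reaches position $k+1$ with high probability, remaining in $\mathcal A_k\cup\mathcal B_k$ until it does. Here "with high probability" means with conditional probability at least $1-w^{-c}$, for a fixed $c>0$.

*The spike.* Run the process until it leaves $\mathcal A_k$, or has made $\lceil uT\rceil$ proposals from $q_a$, or has $N_b\ge2y$. This takes at most $2uT$ steps. Moves inside $\mathcal A_k$ add at most $4uTw^{-1/8}=o(w/r)$ to the squared displacements, and a jump to $\mathcal B_k$ adds $O(\log w)$. So during this phase, and after such a jump,

$$w/u\le D_a\le2uw,\qquad1\le D_b\le4uw/r,\qquad N_a\le2uT.$$

Whenever $N_b\ge y$, we have $\lambda_b\le d_b/d_a\le8u^3T/(ry)$. The expected number of proposals from $q_b$ at such times is thus at most

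$$\frac{16u^4T^2}{ry}=16\,r^{-0.16}\,y.$$

With high probability, $N_b$ therefore stays below $2y$.

A backward exit has probability at most $ur^{-1/12}w^{o(1)}$, and a stray exit at most $2uTw^{-3/2}$. By the first line of the table, the phase ends with high probability in $\mathcal B_k$, after between $T/u$ and $\lceil uT\rceil$ proposals from $q_a$. In particular $N_a\ge T/u$.

*The plateau.* Continue until the process leaves $\mathcal B_k$, or has made $\lceil u^{1/2}w'\rceil$ further proposals from $q_b$, or $\lceil wr^{-0.35}\rceil$ further proposals from $q_a$. Moves inside $\mathcal B_k$ have squared length at most $2$. So during this phase, and after a jump to $\mathcal A_{k+1}$,

$$D_a\le3uw,\qquad D_b\le uw',\qquad T/u\le N_a\le3uT,\qquad N_b\le3y.\tag{13}$$

There is an absolute constant $c_0>0$ such that each proposal from $q_b$ gives, with probability at least $c_0$, an accepted move inside $\mathcal B_k$ of squared length at least $c_0$. Since $D_b\ge1$, such moves increase $\log D_b$ by a conditional mean of at least $c_1\lambda_b/D_b$ per step, where $c_1>0$ is absolute. On the other hand, (13) gives

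$$\lambda_a=\frac{\lambda_b}{D_b}\cdot\frac{D_aN_b}{N_a}\le9\,w\,r^{-0.38}\,\frac{\lambda_b}{D_b}.$$

The total increase of $\log D_b$ is $O(\log w)$. The expected number of proposals from $q_a$ is therefore $O(wr^{-0.38}\log w)$, and with high probability their limit is not reached.

A backward exit has probability at most $r^{-0.35+1/3}w^{o(1)}$, and a stray exit has probability $O(u^{1/2}w'w^{-3/2})$. By the third line of the table, the phase ends with high probability in $\mathcal A_{k+1}$, after at least $w'/u^{1/2}$ proposals from $q_b$. By Azuma's inequality, these raise $D_b$ above $w'/u$ with high probability.

Since $u\le u_{k+1}$ and $3y\le3uT\le y_{k+1}$, the bounds (13) now show that the process is in position $k+1$, with the roles of $a$ and $b$ exchanged.

*Starting the induction.* Choose $k$ so large that the failure probabilities from stage $k$ onward sum to less than $1/2$. Position $k$ is reached with positive probability, as follows. Make one accepted move from $q_b$ of squared length about $2$. Then make two accepted moves from $q_a$, each of squared length about $w_k/2$, ending in $\mathcal A_k$. Keep all three moves in $\mathcal S_2$, and follow them by $t_0$ rejections. Both proposals are available at the first two steps because $t_0\ge1$, and both have positive weight afterwards.

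With positive probability the process then passes through all the later positions in turn, and $|X_t|\to\infty$. □

## 5 Conclusions and Further Work

The compactness assumption of CRY can be replaced by a mixing rate for one non-adaptive kernel. For RAPT the form of the condition is the right one: a polynomial rate of sufficiently high order guarantees ergodicity, while a polynomial rate of low order does not. The constant $A$ given by the proof is very large, and the smallest admissible value is unknown. In particular, our theorems do not cover Student targets with few degrees of freedom.

For Dual and Mixed RAPT we have no matching counterexample. The extra logarithm in Theorem 3.2 arises because the probability of a long Gaussian jump is very sensitive to the covariance, and we do not know whether it is needed. It would also be of interest to treat samplers that adapt the partition itself, such as that of Craiu and Di Narzo (2009).

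## References

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2022), "Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC," *Annals of Statistics*, 50, 3592–3618.

Andrieu, C., and Moulines, E. (2006), "On the ergodicity properties of some adaptive MCMC algorithms," *Annals of Applied Probability*, 16, 1462–1505.

Atchadé, Y., and Fort, G. (2010), "Limit theorems for some adaptive MCMC algorithms with subgeometric kernels," *Bernoulli*, 16, 116–154.

Bai, Y., Roberts, G. O., and Rosenthal, J. S. (2011), "On the containment condition for adaptive Markov chain Monte Carlo algorithms," *Advances and Applications in Statistics*, 21, 1–54.

Chotard, A. (2026), "Ergodicity of an adaptive MCMC sampler under a probability bound," arXiv:2602.06568.

Craiu, R. V., and Di Narzo, A. F. (2009), "A mixture-based approach to regional adaptation for MCMC," arXiv:0903.5292.

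Craiu, R. V., Gray, L., Łatuszyński, K., Madras, N., Roberts, G. O., and Rosenthal, J. S. (2015), "Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms," *Annals of Applied Probability*, 25, 3592–3623.

Craiu, R. V., Rosenthal, J., and Yang, C. (2009), "Learn from thy neighbor: Parallel-chain and regional adaptive MCMC," *Journal of the American Statistical Association*, 104, 1454–1466.

Diaconis, P., and Stroock, D. (1991), "Geometric bounds for eigenvalues of Markov chains," *Annals of Applied Probability*, 1, 36–61.

Fort, G., Moulines, E., and Priouret, P. (2011), "Convergence of adaptive and interacting Markov chain Monte Carlo algorithms," *Annals of Statistics*, 39, 3262–3289.

Haario, H., Saksman, E., and Tamminen, J. (2001), "An adaptive Metropolis algorithm," *Bernoulli*, 7, 223–242.

Hall, P., and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, New York: Academic Press.

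Jarner, S. F., and Hansen, E. (2000), "Geometric ergodicity of Metropolis algorithms," *Stochastic Processes and their Applications*, 85, 341–361.

Łatuszyński, K., Roberts, G. O., and Rosenthal, J. S. (2013), "Adaptive Gibbs samplers and related MCMC methods," *Annals of Applied Probability*, 23, 66–98.

Pompe, E., Holmes, C., and Łatuszyński, K. (2020), "A framework for adaptive MCMC targeting multimodal distributions," *Annals of Statistics*, 48, 2930–2952.

Roberts, G. O., and Rosenthal, J. S. (1997), "Geometric ergodicity and hybrid Markov chains," *Electronic Communications in Probability*, 2, 13–25.

Roberts, G. O., and Rosenthal, J. S. (2007), "Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms," *Journal of Applied Probability*, 44, 458–475.

Röckner, M., and Wang, F.-Y. (2001), "Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups," *Journal of Functional Analysis*, 185, 564–603.

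Rosenthal, J. S., and Yang, J. (2018), "Ergodicity of combocontinuous adaptive MCMC algorithms," *Methodology and Computing in Applied Probability*, 20, 535–551.

Saksman, E., and Vihola, M. (2010), "On the ergodicity of the adaptive Metropolis algorithm on unbounded domains," *Annals of Applied Probability*, 20, 2178–2203.
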